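# Euclidean, Rank One, Damek–Ricci: The Geometries That Admit Distance-Based Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric algebra transformers compare tokens through a dot product, and they perform best when that product reflects distance. For points in $\mathbb R^3$, the conformal algebra achieves this and the projective algebra cannot. We determine on which homogeneous spaces *any* algebra can. We ask only that each query rank the keys by geodesic distance, and we let queries and keys depend arbitrarily on the whole input. On a homogeneous Riemannian manifold, a head dimension independent of the number of tokens suffices if and only if the manifold is Euclidean, rank one symmetric, or a Damek–Ricci space. In these cases an equivariant head in a geometric algebra does the job. The proof rests on a rigidity theorem that needs no symmetry: on a complete noncompact analytic manifold, ranking in bounded dimension forces $d^2$ or $\cosh(\lambda d)$ to be exactly a finite-dimensional inner product.

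## 1 INTRODUCTION

Nearby objects usually interact more strongly than distant ones. A transformer for geometric data should be able to express this, and to remain efficient it should do so through a plain dot product.

The Geometric Algebra Transformer (Brehmer et al., 2023) computes its logits with the inner product of a geometric algebra. De Haan, Cohen and Brehmer (2024) extended the construction to arbitrary algebras and asked which one to choose. One of their three theoretical criteria is distance-based attention. The conformal algebra satisfies it, because the inner product of two conformal points is $-\frac12|x-y|^2$. They prove that the projective algebra does not.

Data also live on spheres, periodic boxes, pose spaces and spaces of covariance matrices. There, one must first know whether a suitable algebra exists at all. In this paper, we answer this question for every homogeneous Riemannian manifold, that is, for every Riemannian geometry with a transitive symmetry group.

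The answer is a dichotomy. In dimension $n$, either a single equivariant head of dimension at most $\binom{n+2}{2}$ ranks any number of keys by distance, or the necessary head dimension tends to infinity with the number of tokens. In the second case, neither deeper encoders nor giving up equivariance can help. This case includes flat tori, $\mathrm{SE}(3)$ and all non-flat symmetric spaces of higher rank. The first case consists of the classical isotropic geometries and one further family, the Damek–Ricci spaces. These are generally anisotropic, and they are themselves built from modules over Clifford algebras.

## 2 ATTENTION AND GEOMETRY

Manifolds are connected, complete and Riemannian. We write $d$ for the geodesic distance and $d_x=d(x,\cdot)$. Homogeneous manifolds are real-analytic.

**Head dimension.** Let $\mathrm{hd}_M(T)$ be the least $\kappa$ such that for any $T$ points $x_i\in M$ there are $q_i,k_i\in\mathbb R^\kappa$ with
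$$d(x_i,x_j)<d(x_i,x_l)\quad\Longrightarrow\quad q_i\cdot k_j>q_i\cdot k_l .$$
Equivalently, the softmax weights of every query prefer nearer keys. The vectors may depend on all $T$ points in any way. We say that $M$ has *bounded head dimension* if $\sup_T\mathrm{hd}_M(T)<\infty$.

**Kernels and algebras.** A symmetric kernel $u$ on $M$ has *finite rank* if the functions $u_x=u(x,\cdot)$ span a finite-dimensional space $W$. The formula
$$\langle u_x,u_y\rangle_W=u(x,y)\tag{1}$$
defines a nondegenerate symmetric form on $W$, since $\langle w,u_y\rangle_W=w(y)$. If its signature is $(p,q)$, then $W$ is the space of 1-vectors of the geometric algebra $\mathcal G(p,q,0)$. When $u$ is a function of $d$, isometries act orthogonally on $W$, hence through $\mathrm{Pin}(p,q,0)$, and $x\mapsto u_x$ is equivariant.

**Damek–Ricci spaces.** Let $\mathfrak v\oplus\mathfrak z$ be an orthogonal sum of Euclidean spaces, with $\mathfrak v\ne0$ and a skew bracket $\mathfrak v\times\mathfrak v\to\mathfrak z$. It is a nilpotent group under
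$$(X,Z)(X',Z')=(X+X',\,Z+Z'+\tfrac12[X,X']).$$
Extend it by the dilations $(X,Z)\mapsto(\sqrt aX,aZ)$, $a>0$. Give the resulting group of triples $(X,Z,a)$ the left-invariant metric with orthonormal frame
$$a\partial_a,\qquad \sqrt a\,\big(\partial_{X_i}+\tfrac12[X,e_i]\cdot\partial_Z\big),\qquad a\,\partial_{Z_j}.\tag{2}$$
Define $J_Z$ by $\langle J_ZX,X'\rangle=\langle Z,[X,X']\rangle$, and put
$$\varepsilon(X,Z)=|J_ZX|^2-|X|^2|Z|^2 .$$
The group is a *Damek–Ricci space* (Damek and Ricci, 1992) if $\varepsilon\equiv0$. This says that $J_Z^2=-|Z|^2$, so $\mathfrak v$ is a Clifford module. The family contains all noncompact rank one symmetric spaces, with $\mathfrak z=0$ giving real hyperbolic space. It has non-symmetric members from dimension 7 onwards.

## 3 CONSTRUCTING DISTANCE-BASED HEADS

### 3.1 An algebra for each geometry

**Proposition 1.** *On each $n$-dimensional space in Table 1, the stated logit has rank at most $\binom{n+2}2$.*

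| Space | Logit | Points are embedded in |
|---|---|---|
| $\mathbb R^n$ | $-d^2/2$ | $\mathcal G(n+1,1,0)$ |
| $S^n$ | $\cos d$ | $\mathcal G(n+1,0,0)$ |
| $\mathbb{RP}^r,\mathbb{CP}^r,\mathbb{HP}^r,\mathbb{OP}^2$ | $\cos^2d$ | Hermitian matrices, as projectors |
| Damek–Ricci | $-\cosh^2(d/2)$ | the space $W$ of the kernel (4) |

*Table 1: Distance-based heads. The middle two rows are the compact rank one symmetric spaces.*

*Proof.* The first three rows are classical. The last follows from a known distance formula (see Anker et al., 1996), which we derive in a form needed later. For any metric (2), put
$$b=1+a+\tfrac14|X|^2,\qquad U_0=\frac{b^2+|Z|^2}{4a}.$$
Since $J_ZX\perp X$, we have $16a^2|\nabla U_0|^2=(2ab-4aU_0)^2+a(b^2|X|^2+|J_ZX|^2)+4a^2|Z|^2$. This simplifies to
$$|\nabla U_0|^2=U_0(U_0-1)+\frac{\varepsilon}{16a}.\tag{3}$$
If $\varepsilon\equiv0$, then $2\operatorname{arcosh}\sqrt{U_0}$ vanishes only at $o=(0,0,1)$ and has unit gradient elsewhere. Such a function equals $d_o$: it is 1-Lipschitz, and its descending gradient lines reach $o$ in a time equal to its value. Left translation gives
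$$\cosh^2\frac d2=\frac{\big(a+a'+\frac14|X-X'|^2\big)^2+\big|Z'-Z-\frac12[X,X']\big|^2}{4aa'}.\tag{4}$$
Give $X$ weight 1 and $a,Z$ weight 2, and let $m=\dim\mathfrak v\le n-1$. The numerator has weight 4. Splitting it by weight in the first point bounds the rank by $2+2m+\binom{m+1}2+\dim\mathfrak z+1\le\binom{n+2}2$. ∎

### 3.2 The conformal model is unavoidable

In flat space, an elementary argument extends the negative result of de Haan et al. from the projective algebra to every representation.

**Proposition 2.** *Let $n\ge2$, and let $q,k$ be equivariant maps from $\mathbb R^n$ to a finite-dimensional continuous representation of $\mathrm{SE}(n)$ with an invariant bilinear form. If $\langle q(x),k(y)\rangle$ is not constant, then the conformal point $(1,y,|y|^2/2)$ is a linear function of $k(y)$.*

*Proof.* The linear functions of $k(y)$ form a finite-dimensional translation-invariant space, so they are exponential polynomials. The finite set of exponents is rotation-invariant, so they are polynomials. One of them, $\langle q(0),k(y)\rangle$, is a nonconstant polynomial in $|y|^2$. The space is closed under differentiation. Repeated Laplacians produce $c|y|^2+c'$ with $c\neq0$, and further derivatives produce $y$ and $1$. ∎

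## 4 THE CLASSIFICATION

Our main result is that Table 1 is complete.

**Theorem 3.** *For a homogeneous Riemannian manifold $M$ of dimension $n$, the following are equivalent.*

1. *$M$ has bounded head dimension.*
2. *There is an equivariant map from $M$ to the 1-vectors of some $\mathcal G(p,q,0)$, with $p+q\le\binom{n+2}2$, whose inner products are a strictly decreasing function of distance.*
3. *Up to scale, $M$ is a Euclidean space, a compact rank one symmetric space, or a Damek–Ricci space.*

Proposition 1 and formula (1) give $3\Rightarrow2$, and $2\Rightarrow1$ is immediate. The remaining implication takes two steps, both proved in full in the Appendix.

### 4.1 From rankings to kernels

The first step uses no symmetry.

**Theorem 4.** *Let $M$ be real-analytic, of dimension at least 2, with bounded head dimension.*

1. *For each $x$, all geodesics from $x$ stop minimizing at the same length, possibly infinite.*
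2. *If $M$ is noncompact, it has no cut points, and either $d^2$ or some $\cosh(\lambda d)$ with $\lambda>0$ has finite rank.*

*Proof sketch.* A limit of the finite heads gives a finite-dimensional space containing a monotone function of $d_x$ for each $x$. Singularities belonging to different queries cannot cancel, so almost all these functions are analytic. Reflections of a geodesic show that their profiles are exponential polynomials. Ax's transcendence theorem leaves a single basic frequency, and an integrality argument removes the dependence on the query. ∎

### 4.2 From kernels to geometry

**Theorem 5.** *Let $M$ be real-analytic, of dimension at least 2, without cut points, and with cocompact isometry group. If $d^2$ has finite rank, then $M$ is Euclidean. If $\cosh(\lambda d)$ has finite rank, then $M$ is a Damek–Ricci space up to scale.*

*Proof sketch.* The embedded points form a component of an algebraic set. This makes $M$ a solvable algebraic group, with semialgebraic geodesics. The kernel has a polynomial boundary value. Dilating it by roots of unity forces symmetries among the weights of the group, which leave only the metrics (2). Finally, a Taylor coefficient of the kernel has a forbidden complex pole unless $\varepsilon\equiv0$. ∎

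*Proof of Theorem 3, $1\Rightarrow3$.* The line and the circle are on the list, so let $n\ge2$. If $M$ is noncompact, apply Theorems 4 and 5. If $M$ is compact, Theorem 4 and homogeneity show that its injectivity radius equals its diameter. Thus $M$ is a Blaschke manifold, and all its geodesics are simple closed curves of one length (Besse, 1978, Chapter 5). A homogeneous manifold with this property is a compact rank one symmetric space (Besse, 1978, Theorem 7.55). ∎

### 4.3 Consequences and scope

The head dimension is unbounded on each of the following spaces:

- flat tori of dimension at least 2;
- $\mathrm{SE}(2)$, $\mathrm{SE}(3)$ and $\mathbb R^3\times S^2$, with any invariant metric;
- positive definite matrices of size at least 2, with the affine-invariant metric;
- Grassmannians of rank at least 2.

It is bounded on $\mathrm{SO}(3)=\mathbb{RP}^3$ with the bi-invariant metric.

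Homogeneity cannot be dropped from Theorem 3. Let $Y$ be the hyperbolic plane of curvature $-1/4$, and give $\mathbb R\times Y$ the metric $dr^2+\cosh^2r\,g_Y$. Its scalar curvature is not constant. Any two points lie in a convex hyperbolic plane of curvature $-1$, so
$$\cosh d=\cosh r\cosh r'\,\big(2\cosh^2(d_Y/2)-1\big)-\sinh r\sinh r' .$$
This kernel has finite rank.

Our results concern exact ranking by geodesic distance within one head. They give no growth rate for $\mathrm{hd}_M(T)$. They do not exclude approximate ranking, ranking within a cutoff, or the use of another distance, such as a chordal one.

## 5 RELATED WORK

**Attention and rank.** Amsel et al. (2024) study the head rank needed for nearest-neighbour search on spheres. Chu et al. (2024) study entrywise transforms that preserve low rank. Our head dimension is the row-wise order-preserving rank of Weller et al. (2025), applied to distance matrices. Tabaghi et al. (2020) bound the dimension of ordinal embeddings into space forms. These works do not classify the underlying geometries.

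**Kernels on manifolds.** Feragen et al. (2015) show that geodesic Gaussian kernels are positive definite at all bandwidths only on flat spaces. Balov (2008) studies when distance kernels have finite rank, contrasting Euclidean space with the sphere. Both fix the profile of the kernel. We fix only an ordering, and allow any signature.

**Harmonic manifolds.** Embeddings whose inner products depend on distance appear in the work of Besse (1978), Sakamoto (1982) and Szabó (1990). The idea that such an embedding forces a Blaschke structure comes from that literature, as does the idea of reducing a profile to a polynomial in $\cos d$. Apart from real projective spaces and the circle, our list agrees with Heber's (2006) list of simply connected homogeneous harmonic manifolds. Appendix B follows his broad plan of passing to a solvable group and restricting its weights. We have no harmonicity or Einstein condition available, so the restrictions come from algebraicity.

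## 6 CONCLUSION

On a homogeneous space, the geometry alone decides whether a dot product of fixed size can rank by distance. When it can, an equivariant head in a geometric algebra suffices, and Table 1 supplies one. When it cannot, no architecture for computing queries and keys removes the obstruction. In flat space, every equivariant head that is sensitive to position contains the conformal model.

## References

- N. Amsel, G. Yehudai, J. Bruna. On the benefits of rank in attention layers. arXiv:2407.16153, 2024.
- J.-P. Anker, E. Damek, C. Yacoub. Spherical analysis on harmonic $AN$ groups. *Ann. Scuola Norm. Sup. Pisa* 23, 1996.
- J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93, 1971.
- N. Balov. On the stochastic rank of metric functions. arXiv:0810.5549, 2008.
- A. Besse. *Manifolds All of Whose Geodesics Are Closed.* Springer, 1978.
- J. Brehmer, P. de Haan, S. Behrends, T. Cohen. Geometric algebra transformer. *NeurIPS*, 2023.
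- T. Chu, J. Alman, G. Miller, S. Narayanan, M. Sellke, Z. Song. Metric transforms and low rank representations of kernels for fast attention. *NeurIPS*, 2024.
- E. Damek, F. Ricci. A class of nonsymmetric harmonic Riemannian spaces. *Bull. Amer. Math. Soc.* 27, 1992.
- P. de Haan, T. Cohen, J. Brehmer. Euclidean, projective, conformal: choosing a geometric algebra for equivariant transformers. *AISTATS*, 2024.
- A. Feragen, F. Lauze, S. Hauberg. Geodesic exponential kernels: when curvature and linearity conflict. *CVPR*, 2015.
- J. Heber. On harmonic and asymptotically harmonic homogeneous spaces. *Geom. Funct. Anal.* 16, 2006.
- L. Hörmander. *The Analysis of Linear Partial Differential Operators I.* Springer, 1983.
- K. Sakamoto. Helical immersions into a unit sphere. *Math. Ann.* 261, 1982.
- Z. Szabó. The Lichnerowicz conjecture on harmonic manifolds. *J. Differential Geom.* 31, 1990.
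- P. Tabaghi, J. Peng, O. Milenkovic, I. Dokmanić. Geometry of similarity comparisons. arXiv:2006.09858, 2020.
- O. Weller, M. Boratko, I. Naim, J. Lee. On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038, 2025.

# APPENDIX

## A FROM RANKINGS TO KERNELS

We prove Theorem 4. Assume $\mathrm{hd}_M\le\kappa$, and put $\rho(x)=\sup d_x$. We use these standard facts:

- The cut locus $\mathrm{Cut}(x)$ is closed and null, and $y\in\mathrm{Cut}(x)$ if and only if $x\in\mathrm{Cut}(y)$.
- The function $d_x$ is an analytic submersion off $\{x\}\cup\mathrm{Cut}(x)$.
- The cut distance is a continuous map from the unit tangent bundle to $(0,\infty]$.
- Metric spheres are null, and so are geodesics since $n\ge2$.

### A.1 Analytic profiles

**Lemma 6.** *For almost every $x$ there is a strictly increasing $f_x$ on $[0,\rho(x))$ such that $F_x=f_x\circ d_x$ is analytic on the open ball $B(x,\rho(x))$. If $M$ is noncompact, the $F_x$ span a space of dimension at most $\kappa+1$.*

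*Proof. Passing to a limit.* Choose an ultrafilter on the finite subsets $P\subset M$ that contains $\{P:x\in P\}$ for every $x$. Let ${}^*\mathbb R$ be the corresponding ultrapower of $\mathbb R$. The numbers $q_x\cdot(k_x-k_y)$ define $w_x(y)\in{}^*\mathbb R$ with
$$w_x(x)=0,\qquad d_x(y)<d_x(z)\Rightarrow w_x(y)<w_x(z).$$
This matrix has rank at most $\kappa+1$. If we rescale its rows and take standard parts on a submatrix with finite entries, all minors of order $\kappa+2$ still vanish.

*Normalizing.* Fix $x_0$ and $0<r<\rho(x_0)$. Choose $o\notin\mathrm{Cut}(x_0)$ with $\ell=d(x_0,o)>r$. There are $0<s<\ell/2$ and a neighbourhood $O\subset B(x_0,s/4)$ of $x_0$ with the following property. For $x\in O$, the segment from $x$ to $o$ is unique and remains minimizing when prolonged by $s$. Call the new endpoint $y(x)$, and put
$$r_x=d(x,o)+s,\qquad V=B(x_0,\ell+s/2)\cup B(o,s),\qquad V^+=V\cup\bar B(o,s).$$
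The open set $V$ is connected. It contains $B(x,r)$ and the half-open segment $[x,y(x))$. On $V^+$ we have $d_x<r_x$, except at $y(x)$.

Hence $g_x=\mathrm{st}\big(w_x/w_x(y(x))\big)$ maps $V^+$ to $[0,1]$, with $g_x(x)=0$ and $g_x(y(x))=1$. These functions span at most $\kappa+1$ dimensions. Let $f_x$ be the restriction of $g_x$ to the segment, parametrized by arc length. It is nondecreasing, and $g_x(y)=f_x(d_x(y))$ whenever $d_x(y)\in(0,r_x)$ is a continuity point of $f_x$. In particular, this equality holds almost everywhere on $V$.

*Analyticity.* We use the analytic wave front set WF (Hörmander, 1983, §§8.4–8.5). It is empty exactly for analytic distributions. For a function of one analytic coordinate, it contains only multiples of the differential of that coordinate. So $(y,\xi)\in\mathrm{WF}(g_x|_V)$ forces $x$ into the null set $E(y,\xi)$ consisting of $\mathrm{Cut}(y)$ and the geodesic through $y$ in direction $\xi$.

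Suppose the set of $x\in O$ with $\mathrm{WF}(g_x|_V)\neq\emptyset$ is not null. Then we can successively choose $x_j$ and $(y_j,\xi_j)\in\mathrm{WF}(g_{x_j}|_V)$ with $x_j\notin E(y_i,\xi_i)$ for all $i<j$. In a nontrivial linear combination of the $g_{x_j}$, the singularity of the first term cannot cancel. This gives infinitely many independent functions, a contradiction.

Thus, for almost every $x\in O$, the function $g_x$ agrees almost everywhere on $V$ with an analytic function. As $V$ is connected, $f_x$ has no jump in $(0,r_x)$. So the agreement holds on all of $V\setminus\{x\}$, and $f_x$ is analytic on $(0,r_x)$.

*Nonconstancy.* If $f_x\equiv c$ on $(0,r_x)$, then on $V^+$
$$g_x=c-c\,\mathbf 1_{\{x\}}+(1-c)\,\mathbf 1_{\{y(x)\}} .$$
Such functions with distinct $y(x)$ are linearly independent modulo constants. So this happens only for $x$ on finitely many geodesics through $o$. For almost every $x\in O$, the function $f_x$ is therefore strictly increasing and positive on $(0,r_x)$.

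*Patching.* For each rational $r>0$, cover $\{\rho>r\}$ by countably many sets $O$. For almost every $x$, all ratios $w_x(y)/w_x(z)$ with $y,z\in B(x,\rho(x))\setminus\{x\}$ are then finite. Fix one such $z$, and define $F_x=\mathrm{st}(w_x/w_x(z))$, extended continuously to $x$. On each smaller punctured ball it is a positive multiple of one of the functions $g_x$, so it has the required form. If $M$ is noncompact, any $\kappa+2$ of the $F_x$ are dependent off a finite set, hence everywhere. ∎

*Proof of Theorem 4(1).* Take $x$ as in Lemma 6. Let $y$ be a cut point of $x$ at distance $\ell<\rho(x)$. If $f_x'(\ell)\ne0$, then $d_x=f_x^{-1}\circ F_x$ is smooth near $y$. Its gradient line then prolongs every segment from $x$ to $y$ minimally, which is impossible.

So the cut distances from $x$ lie in the countable set $\{f_x'=0\}\cup\{\rho(x)\}$. The unit tangent sphere is connected, so the cut distance is constant on it. Continuity extends this to every $x$. ∎

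From now on $M$ is noncompact. A ray leaves every point, so there are no cut points, and $d^2$ is analytic on $M\times M$. Let $L$ be the span of the $F_x$. We regard each $f_x$ as an even analytic function on $\mathbb R$.

### A.2 A single frequency

**Lemma 7.** *There is a non-null set $X_0\subset M$ on which the $f_x$ are exponential polynomials with one common minimal equation $\chi(\partial)f_x=0$.*

*Proof.* The functions in $L$ that are radial about $x$ form a subspace $L_x$, defined by linear equations that are locally analytic in $x$. On some ball, $L_x$ has constant dimension and an analytic frame. Let $w^x$ be a member of this frame. Let $\gamma$ be a unit-speed geodesic that maps an open interval $I$ into the ball.

The function $G(s,t)=w^{\gamma(s)}(\gamma(t))$ on $I\times\mathbb R$ satisfies $G(s,t)=G(s,2s-t)$. Therefore
$$(\partial_s^jG)(s,2s-t)=(\partial_s+2\partial_t)^jG(s,t).\tag{5}$$
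The space $\mathcal V=\mathrm{span}\{G(s,\cdot):s\in I\}$ is finite-dimensional. Fix $s_0\in I$. By analyticity there is $J$ such that the $\partial_s^jG(s,\cdot)$ with $j\le J$ span $\mathcal V$ for all $s$ near $s_0$.

By (5), for each $g\in\mathcal V$ and each such $s$, the function $g(2s-\cdot)$ lies in the fixed finite-dimensional space $\mathcal V+\mathcal V'+\dots+\mathcal V^{(J)}$. Differentiating in $s$ shows that the derivatives of $g$ span a finite-dimensional space. Thus $\mathcal V$ consists of exponential polynomials. So all profiles of $L_{\gamma(s)}$ are exponential polynomials, with exponents in a finite set independent of $s\in I$.

Let $\chi_x$ be the monic polynomial of least degree that annihilates all profiles of $L_x$. Its degree is finite and lower semicontinuous in $x$. By Baire's theorem it is constant on a smaller ball, where the coefficients are then continuous by Cramer's rule. Along each geodesic segment the roots stay in a finite set, so $\chi_x$ is constant on this ball. It has finitely many monic divisors, and one of them is the minimal polynomial of $f_x$ on a non-null set. ∎

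Put $L_0=\mathbb CL+\mathbb C$ and $L_{j+1}=L_j+\mathrm{span}\langle\nabla L,\nabla L_j\rangle$. Let $J=\deg\chi$. Let $\mathbb F$ be the field of functions generated by the finite-dimensional space $L_J$.

**Lemma 8.** *There is a kernel $u$, equal to $d^2$ or to $\cosh(\lambda d)$ with $\lambda>0$, and an integer $p\ge1$ with the following property. For all $x\in X_0$, we have $u_x\in\mathbb F$, and $F_x$ is a polynomial of degree $p$ in $u_x$.*

*Proof.* Write $f=f_x$. The operator $\langle\nabla F_x,\nabla\,\cdot\rangle$ acts on functions of $d_x$ as $f'\partial$. Hence $((f'\partial)^jf)\circ d_x\in L_j$.

The expression $(f'\partial)^jf$ is $(f')^jf^{(j)}$ plus monomials in lower derivatives, each with an even number of factors of odd order. By induction, for $j\le J$, the field $\mathbb F$ contains $f^{(j)}\circ d_x$ when $j$ is even and $(f'f^{(j)})\circ d_x$ when $j$ is odd. It follows that every even element of the field $\mathbb C(f,f',\dots)$, composed with $d_x$, lies in $\mathbb F$. Every other element gives a function algebraic over $\mathbb F$.

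The derivatives of $f$ span all solutions of $\chi(\partial)g=0$. Therefore $e^{\mu d_x}$ is algebraic over $\mathbb F$ for every root $\mu$ of $\chi$. If $\chi$ has a multiple root, so is $d_x$.

Ax's theorem (1971) states that if analytic functions $y_1,\dots,y_m$ on a connected manifold are $\mathbb Q$-independent modulo constants, then
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\dots,y_m,e^{y_1},\dots,e^{y_m})\ge m+1 .$$
Take distinct $x_1,\dots,x_m\in X_0$. The functions $d_{x_i}$ are analytic on the connected complement of these points. They are $\mathbb C$-independent modulo constants, since only $d_{x_i}$ is singular at $x_i$.

- If $\chi$ has $\mathbb Q$-independent roots $\mu,\mu'$, apply the theorem to the $\mu d_{x_i}$ and $\mu'd_{x_i}$. This gives $2m+1\le m+\operatorname{trdeg}\mathbb F$.
- If $\chi$ has a nonzero root $\mu$ and also a multiple root, apply it to the $\mu d_{x_i}$. This gives $m+1\le\operatorname{trdeg}\mathbb F$.

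Both inequalities fail for large $m$. So either $f$ is an even polynomial, or the roots are simple and generate a cyclic group $\lambda\mathbb Z$. In the second case $f$ is a polynomial in $\cosh\lambda r$. The roots are closed under conjugation, so $\lambda$ is real or imaginary. It is real because $f$ is not periodic.

In either case, $r^2$ or $\cosh\lambda r$ is an even element of $\mathbb C(f,f',\dots)$, and $\chi$ determines the degree $p$. ∎

*Proof of Theorem 4(2).* Let $\tau$ be an indeterminate. The ring $\mathcal B=\mathbb C[\tau,L_J\tau^p]$ is a finitely generated domain with fraction field $\mathbb F(\tau)$. It is graded by powers of $\tau$, with degree-zero part $\mathbb C$.

Multiplying the relation of Lemma 8 by $\tau^p$ shows that $u_x\tau$ is integral over $\mathcal B$ for $x\in X_0$. By Noether's finiteness theorem, the integral closure of $\mathcal B$ is a Noetherian $\mathcal B$-module. So finitely many of the $u_x\tau$ generate all the others over $\mathcal B$. Comparing terms of degree one shows that the $u_x$, $x\in X_0$, span a finite-dimensional space.

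Any finite combination of point evaluations that annihilates this space, applied to $u_x$, is an analytic function of $x$ vanishing on $X_0$. It therefore vanishes identically, and every $u_x$ lies in the same space. ∎

## B FROM KERNELS TO GEOMETRY

We prove Theorem 5. Let $u$ be the given kernel, and let $W$ be its space with the form (1). All geodesics of $M$ are minimizing, and $M$ is contractible.

### B.1 The symmetry group is algebraic

**Lemma 9.** *There is a semialgebraic group $S=N\rtimes A\subset \mathrm{GL}(W)$ acting simply transitively on $M$ by isometries. Here $N$ is unipotent and $A$ is the identity component of a real split torus.*

*Proof.* Put $Q(w)=4w$ if $u=d^2$, and $Q(w)=\lambda^2(w^2-1)$ otherwise. The set
$$\mathcal X=\{w\in W:|\nabla w|^2=Q(w)\text{ on }M\}$$
is real algebraic. It contains $\widehat M=\{u_x:x\in M\}$, which is closed and connected because $x\mapsto u_x$ is continuous and proper.

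The set $\widehat M$ is also open in $\mathcal X$. Indeed, any $w\in\mathcal X$ close to $u_x$ has a nondegenerate local minimum $x'$ near $x$. There $Q(w)=0$, so $w(x')=u(x',x')$. Near $x'$, the function $\sqrt w$, respectively $\lambda^{-1}\operatorname{arcosh}w$, vanishes only at $x'$ and has unit gradient elsewhere. It equals $d_{x'}$, as in Proposition 1. By analyticity, $w=u_{x'}$.

The orthogonal maps of $W$ that preserve $\mathcal X$ form a real algebraic group containing $\mathrm{Isom}(M)$. Its identity component $G$ preserves the component $\widehat M$ and the kernel. Hence $G$ is a subgroup of finite index in $\mathrm{Isom}(M)$.

The Levi and Iwasawa decompositions provide a closed cocompact subgroup $S\subset G$ of the stated form. It is contractible and has no nontrivial compact subgroups, so it acts freely and properly. The quotient $S\backslash M$ is a closed contractible manifold, hence a point. ∎

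Identify $M$ with $S$, carrying a left-invariant metric, and let $o$ be the identity. By the Koszul formula, $\exp(tY)$ is a geodesic whenever $Y\perp[\mathfrak s,Y]$.

**The case $u=d^2$.** Matrix coefficients of $\exp(tY)$ on $W$ are combinations of the functions $u(x,\exp(tY)y)=O(t^2)$. Hence $A$ is trivial and $S$ is nilpotent. If $S$ is not abelian, it has a nonzero central bracket $Z=[X,Y]$. The geodesic $\exp(tZ)$ is the commutator of $\exp(\sqrt tX)$ and $\exp(\sqrt tY)$. Its distance from $o$ is thus $O(\sqrt t)$, contradicting minimality. So $S$ is abelian and $M$ is Euclidean.

**The case $u=\cosh(\lambda d)$.** This case occupies the rest of the proof. For $Y\perp[\mathfrak s,\mathfrak s]$,
$$\cosh(\lambda t|Y|)=\langle u_o,\exp(tY)u_o\rangle_W ,$$
so $\lambda|Y|$ is an eigenvalue of $Y$ on $W$. The eigenvalues are given by finitely many real linear forms on $\mathfrak s$, all vanishing on $\mathfrak n$. A Euclidean norm can be pieced together from finitely many linear forms only in dimension at most one. Hence $\mathfrak n=[\mathfrak s,\mathfrak s]$ and $\dim A=1$.

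Let $H$ be a unit normal to $\mathfrak n$, and put $D=\operatorname{ad}H|_{\mathfrak n}$. Since $A$ is a one-dimensional torus, we can rescale the metric so that the eigenvalues of $H$ on $W$ are integers. Then $\lambda$ and the eigenvalues of $D$ are integers too. We call the latter *weights*.

Write points as $\nu\exp(tH)$ with $\nu\in N$, and put $a=e^t$. The metric is
$$dt^2+|a^{-D}\nu^{-1}d\nu|^2 .$$
With momentum $h\in\mathfrak n^*$ and $\xi=\nu^{-1}\dot\nu$, unit-speed geodesics obey
$$\xi=a^D(h\circ a^D)^\sharp,\qquad \dot h=h([\xi,\cdot]),\qquad \dot t^2+|h\circ a^D|^2=1,\tag{6}$$
with $t$ moving in the potential $\frac12|h\circ a^D|^2$.

### B.2 Three families of geodesics

The point $\gamma(s)$ on a geodesic is uniquely determined by
$$u(\gamma(0),\gamma(s))=\cosh\lambda s,\qquad u(\gamma(1),\gamma(s))=\cosh\lambda(s-1).$$
So *every geodesic is a semialgebraic function of $e^s$*. If $\mathfrak i\subset\mathfrak n$ is a $D$-invariant ideal, then $S\to S/\exp\mathfrak i$ is a Riemannian submersion. Geodesics of the quotient lift to $S$, so they are semialgebraic as well.

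**Lemma 10.** *After possibly replacing $H$ by $-H$, all weights are positive and $H$ is diagonalizable on $W$.*

*Proof.* On $\mathfrak n/[\mathfrak n,\mathfrak n]$, the map $D$ acts as an element of $\mathfrak a$, so it is diagonalizable. It is invertible there because $\mathfrak n=[\mathfrak s,\mathfrak s]$.

Suppose it has eigenvalues of both signs. In the quotient by $[\mathfrak n,\mathfrak n]$, the momentum $h$ is constant. Take for $h$ a small generic multiple of the sum of two eigencovectors whose eigenvalues have opposite signs. The potential tends to infinity as $t\to\pm\infty$, so $a(s)$ is periodic and nonconstant. Such a function is not semialgebraic in $e^s$.

So we may assume these eigenvalues are positive. All weights are sums of them, and are positive too. The nilpotent Jordan part of $H$ lies in $\mathfrak n$ and is killed by $D$, so it is zero. ∎

In particular, $a$ and the exponential coordinates of $\nu$ are semialgebraic coordinates on $S$. Let $\mathfrak n_i$ be the space of weight $i$, put $m_i=\dim\mathfrak n_i$, and let $\alpha$ be the least weight. The sum $\mathfrak i$ of all weight spaces other than $\mathfrak v=\mathfrak n_\alpha$ and $\mathfrak z=\mathfrak n_{2\alpha}$ is an ideal.

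**Lemma 11.** *In $\mathfrak n/\mathfrak i$ we have $\mathfrak v\perp\mathfrak z$. Moreover, $m_{2\alpha}<m_\alpha$.*

*Proof.* Work in the quotient, with exponential coordinates $(X,Z)$. Let $h$ be a unit covector annihilating $\mathfrak z$, and write $h^\sharp=X_0+Z_0$. Equations (6) have a solution with $h$ constant, $X$ parallel to $X_0$, and
$$a^\alpha=\operatorname{sech}\alpha s,\qquad \dot Z=\operatorname{sech}^3(\alpha s)\,Z_0 .$$
A primitive of $\operatorname{sech}^3\alpha s$ is $\alpha^{-1}\arctan e^{\alpha s}$ plus a rational function of $e^s$. This is not semialgebraic, so $Z_0=0$. Hence $\mathfrak z^\perp=\mathfrak v$.

Next, suppose a unit vector $X_0\in\mathfrak v$ and a unit covector $\eta\in\mathfrak z^*$ satisfy $\eta([X_0,\cdot])=0$. Then (6) has a solution with constant $h=\eta+X_0^\flat$ and
$$a^{-2\alpha}=\tfrac12\big(1+\sqrt5\cosh2\alpha s\big),\qquad X=\frac1\alpha\arctan\Big(\frac{1+\sqrt5\,e^{2\alpha s}}2\Big)X_0 .$$
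Again this is not semialgebraic. So $[X_0,\cdot]:\mathfrak v\to\mathfrak z$ is onto for every $X_0\ne0$. Its kernel contains $X_0$, which gives the inequality. ∎

### B.3 The boundary polynomial

The kernel
$$u=\langle\nu a^Hu_o,\ \nu'a'^Hu_o\rangle_W$$
is a polynomial in $\nu^{-1}\nu'$ and a Laurent polynomial in $a,a'$. Since $d\le|t|+|t'|+C(\nu,\nu')$, its exponents lie in $[-\lambda,\lambda]$. Thus $P=2(aa')^\lambda u$ is a polynomial. Define $R$ by $R(\nu^{-1}\nu')=P|_{a=a'=0}$.

Let $\delta_\zeta$ be the automorphism with differential $\zeta^D$. Invariance of $u$ under $\exp(\mathbb RH)$ gives
$$R(\delta_\zeta\nu)=\zeta^{2\lambda}R(\nu)\tag{7}$$
for $\zeta>0$. As a polynomial identity, (7) holds for all $\zeta\in\mathbb C^*$ on the complexification of $N$.

**Lemma 12.** *For every $\nu_0\ne1$ in $N$ we have $R(\nu_0)>0$, and the mixed Hessian $\partial_\nu\partial_{\nu'}\log R(\nu^{-1}\nu')$ is nondegenerate at $(1,\nu_0)$.*

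*Proof.* We claim that $d((1,t),(\nu_0,t'))\ge-t-t'-C$ for $t,t'\le0$. This bound is clear for paths that reach height $0$.

Below height $0$, we have $|a^{-D}\xi|\ge c\,a^{-\alpha}|\xi|$ for some $c>0$. So $(\nu,t)\mapsto(c\,d_N(1,\nu),t)$ maps this region to the hyperbolic plane $dt^2+e^{-2\alpha t}dx^2$ without increasing lengths. In that plane, the points $(0,t)$ and $(x,t')$ satisfy $\cosh\alpha d\ge\frac12\alpha^2x^2e^{-\alpha(t+t')}$. The claim follows, and it gives $R(\nu_0)\ge e^{-\lambda C}$.

Consequently the function
$$\psi=d+t+t'=\frac1\lambda\log\frac{P+\sqrt{P^2-4(aa')^{2\lambda}}}2$$
extends analytically to a neighbourhood of $(\nu,a,\nu',a')=(1,0,\nu_0,0)$. At $a=a'=0$ it equals $\lambda^{-1}\log R$.

The equation $|\nabla d|=1$ in the second point reads
$$\partial_{a'}\psi=\frac{1-\sqrt{1-|h'\circ a'^D|^2}}{a'},$$
where $h'$ is the left-trivialized differential $\partial_{\nu'}\psi$. The weights are positive integers, so the right side is analytic in $(a',h')$ across $a'=0$.

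Differentiate this equation in $\nu$. The result says that $\partial_\nu\psi$ is constant along a smooth vector field of the form $\partial_{a'}+(\text{a field tangent to }N)$. Its flow maps slices $a'=\text{const}$ to one another by local diffeomorphisms. So the rank of $\partial_\nu\partial_{\nu'}\psi$ is constant along the flow. The same holds with the two points exchanged. The rank at the boundary therefore equals the rank of $\partial_\nu\partial_{\nu'}d$ at a nearby pair with $a,a'>0$.

There are no conjugate points, so the left and right kernels of the full mixed Hessian of $d$ are the tangent lines of the connecting geodesic. These lines are transverse to the slices, because $\partial_td$ and $\partial_{t'}d$ are close to $-1$. The restriction to the slices is thus nondegenerate. ∎

**Lemma 13.** *The only possible weights are $\alpha$ and $2\alpha$.*

*Proof.* Let $\beta$ be any weight. Take $1\neq\nu_0\in\exp\mathfrak n_\beta$ and $\zeta=e^{2\pi i/\beta}$, so that $\delta_\zeta$ fixes $\nu_0$. By (7), the mixed Hessian at $(0,0)$ of
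$$(\xi,\xi')\mapsto\log R\big(\exp(-\xi)\,\nu_0\exp\xi'\big)$$
is invariant under $\zeta^D$. By Lemma 12 it is nondegenerate. It therefore pairs reciprocal eigenspaces of $\zeta^D$ perfectly, so
$$\sum_{j\equiv i\ (\mathrm{mod}\ \beta)}m_j=\sum_{j\equiv-i\ (\mathrm{mod}\ \beta)}m_j\qquad\text{for all }i.\tag{8}$$

Let $\omega$ be the largest weight, and assume $\omega>\alpha$. With $\beta=\omega$, equation (8) gives $m_i=m_{\omega-i}$ for $0<i<\omega$. So $\omega-\alpha$ is the second largest weight. If it equals $\alpha$, we are done.

Otherwise apply (8) with $\beta=\omega-\alpha>\alpha$ and $i=\alpha$. Since $\alpha+2\beta$ and $3\beta-\alpha$ exceed $\omega$, we get
$$m_\alpha+m_\omega=m_{\beta-\alpha}+m_{2\beta-\alpha}.$$
Here $m_{\beta-\alpha}=m_{\omega-2\alpha}=m_{2\alpha}$. Also $2\beta-\alpha>\beta$, so the last term is $0$ or $m_\omega$. Hence $m_{2\alpha}\ge m_\alpha$, contradicting Lemma 11. ∎

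### B.4 The Clifford relation

By Lemmas 11 and 13, $\mathfrak n=\mathfrak v\oplus\mathfrak z$ is an orthogonal sum, with $[\mathfrak v,\mathfrak v]\subset\mathfrak z$ and $\mathfrak z$ central. Rescale the metric so that $\alpha=1/2$, adjusting $t$, $a$ and $\lambda$ accordingly. The metric is then (2). If $\mathfrak z=0$ we are done, so assume $\mathfrak z\ne0$. It remains to prove $\varepsilon\equiv0$.

**Lemma 14.** *Along the axis $X=Z=0$, the function $U=\cosh^2(d_o/2)$ satisfies*
$$U=U_0-\frac{\varepsilon(X,Z)}{24\,a(1+a)}+O\big(|(X,Z)|^5\big).$$

*Proof.* Put $E=U-U_0$. The axis is a minimizing geodesic through $o$, so $E$ and its first derivatives vanish along it. Subtracting (3) from $|\nabla U|^2=U(U-1)$ gives
$$\langle\nabla(U+U_0),\nabla E\rangle-(U+U_0-1)E=-\frac{\varepsilon}{16a}.$$
The field $\nabla(U+U_0)$ is tangent to the axis. At $o$ it vanishes, its linearization is the identity, and $U+U_0-1=1$.

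Let $E_j$ be the Taylor term of degree $j\ge2$ in $(X,Z)$. If all lower terms vanish, then $E_j$ satisfies a linear differential equation in $a$. The associated homogeneous equation has no nonzero solution analytic at $a=1$. Indeed, its operator multiplies a leading term of order $i$ in $a-1$ by $i+j-1\neq0$.

Since $\varepsilon$ has degree 4, this gives $E_2=E_3=0$ and determines $E_4$ uniquely. Now that $U$ and $U_0$ agree to second order, the equation for $E_4$ is explicit:
$$\Big[\frac{a^2-1}2\,\partial_a+\frac{1+a}2\,X\cdot\partial_X+a\,Z\cdot\partial_Z-\frac{a^2+1}{2a}\Big]E_4=-\frac{\varepsilon}{16a}.$$
The polynomial $\varepsilon$ has bidegree $(2,2)$, so the operator sends $\varepsilon/(a(1+a))$ to $3\varepsilon/(2a)$. This gives the stated coefficient. ∎

*End of the proof of Theorem 5.* Write $u_o=c(U)$, where
$$c'\big(\cosh^2(t/2)\big)=\frac{2\lambda\sinh\lambda t}{\sinh t}.$$
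By Section B.3, $u_o$ is a polynomial in $(X,Z)$ whose coefficients are finite sums of exponentials in $t$. In particular, they are entire functions of $t$.

By Lemma 14, the part of $u_o$ of degree two in $Z$, at $X=0$, is
$$\frac{\lambda\sinh\lambda t}{2e^t\sinh t}\,|Z|^2 .$$
It has no pole at $t=i\pi$, so $\lambda$ is an integer and $c$ is a polynomial. Thus $c(U_0)$ also has entire coefficients.

The degree-four part of $c(U)-c(U_0)$ is
$$-\frac{2\lambda\sinh\lambda t}{\sinh t}\cdot\frac{\varepsilon(X,Z)}{24\,e^t(1+e^t)} .$$
At $t=i\pi$, the first fraction tends to $\pm2\lambda^2\ne0$, while $1+e^t$ vanishes. The expression is entire only if $\varepsilon\equiv0$. Hence $M$ is a Damek–Ricci space. ∎
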